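# Sharp Signal Boundaries for Metric Dependence Screening of Serially Dependent Point-Curve Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric dependence screening (MDS) ranks assets by the share of the Fréchet variation of their returns and intraday volatility curves that a scalar target explains. Its existing guarantees under geometric $\alpha$-mixing cover only signals stronger than $n^{-1/10}$. We study how weak the signal can be. Let $\beta$ be the Hölder exponent of the conditional Fréchet functional, let $\gamma$ be that of the curves, and let the number of assets satisfy $\log p=n^{\xi+o(1)}$. For every $0<\tau<\min\{\beta,1/2\}$, a corrected slicing estimator errs by more than $n^{-\tau}$ with probability at most $2\exp(-cn^{1-2\tau})$. Both the range of $\tau$ and the tail exponent are optimal. Selection remains possible far below the estimation error. Whenever $\gamma\ge1/2$ or $\beta\le1/2$, the critical exponent for sure screening is
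$$\min\Big\{1-\xi,\ \frac{2\beta(2-\xi)}{4\beta+1},\ \max\Big\{\beta,\ \frac{\beta(2\gamma+1)(2-\xi)}{2\beta+2\gamma+1}\Big\}\Big\}.$$
A multiresolution score attains it under mixing, and no rule improves on it even for independent data. In the Lipschitz case with polynomially many assets, the exponent rises from $1/10$ to $4/5$.

*Keywords:* Random objects, Asset selection, Strong mixing, Minimax screening

## 1. Introduction

An investor with thousands of assets and a few hundred trading days cannot estimate the inputs of a portfolio problem reliably, and so usually shortens the list of candidates first. Marginal screening (Fan and Lv, 2008; Li et al., 2012) is a natural tool for this step, and Wang et al. (2022) adapted it to dependent returns and a high frequency Sharpe ratio target. The value of such a rule depends on the weakest signal it retains and on the number of candidates it tolerates.

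Chen et al. (2026) proposed metric dependence screening (MDS), which describes an asset on each day by its return and its intraday volatility curve. Assets are ranked by a sliced estimate $\widehat\rho_n$ of the Fréchet correlation coefficient $\rho$ of He et al. (2026). Suppose that the series is geometrically $\alpha$-mixing, the curves are $\gamma$-Hölder, and the conditional Fréchet functional is $\beta$-Hölder in the target. With about $n^a$ slices, their Theorem 1 states that
$$\Pr(|\widehat\rho_n-\rho|>dn^{-\tau})=O\big(n^a e^{-cn^{1-3a-4\tau}}\big),\qquad \tau<\min\Big\{a\beta,\frac{\gamma(1-3a)-a}{4\gamma+2}\Big\}.\tag{1}$$
Their Theorems 2 and 3 give the corresponding sure screening and rank consistency results. No choice of parameters in (1) reaches $\tau=1/10$, and the range vanishes as $\gamma\to0$. We know of no stronger published guarantee for this model and of no lower bound.

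Other screening methods for random objects rely on global Fréchet regression (Tian et al., 2025). Xu et al. (2026) prove an exponential bound for its coefficient of determination, for independent data and under entropy conditions. For a scalar object, $\rho$ is the correlation ratio or first order Sobol' index, whose estimation is studied by Doksum and Samarov (1995) and Dette and Han (2026). Double cross-fitting gives root-$n$ estimates of such functionals under little smoothness (Newey and Robins, 2018; McClean et al., 2024). The classical squared separation rate for detecting a Hölder signal is $n^{-4\beta/(4\beta+1)}$ (Ingster and Suslina, 2003). These last results concern independent scalar data and a single functional.

Three features set the present problem apart. First, under serial dependence the number of observations in a slice may be correlated with their values, so slice averages are biased. Second, the bounds must hold with probability high enough to cover exponentially many assets. Third, the smoothness condition on the Fréchet functional constrains the conditional mean curve only weakly. Small, rapidly oscillating components of the curve may change very quickly with the target.

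This paper addresses these three features, and its contributions are fourfold.

- **Analytically**, (1) is sharpened for the same estimator under weaker assumptions. The range becomes $\tau<\min\{a\beta,1-a,1/2\}$ and the tail becomes $2\exp(-cn^{1-2\tau})$, whatever the smoothness of the curves.
- **Methodologically**, a corrected estimator extends the range to $\tau<\min\{\beta,1/2\}$. It removes the bias of slice averages by a damped recursion over time blocks.
- **Operationally**, a multiresolution score recovers the active assets exactly at signal levels where $\rho$ cannot be estimated to relative accuracy uniformly over the model. It slices the target more finely for finer components of the curve, and it does not use the value of $\beta$.
- **Theoretically**, lower bounds show that the concentration exponents are optimal for all $\beta$ and $\gamma$. They show that the screening exponent is optimal except possibly when $1/2<\beta<1/4+1/(8\gamma)$.

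Section 2 defines the objects and the scores. Section 3 states the assumptions and the results, and Section 4 concludes. All proofs are in the appendices.

## 2. Methodology

We first recall the point-curve model. We then describe the plug-in estimator, its correction, and the new screening score.

### 2.1. Setup: objects and target

Following Chen et al. (2026), let $\mathcal U$ be a bounded interval with a finite measure $\mu_{\mathcal U}$, let $\omega$ be a modulus of continuity, and put
$$\mathcal V=\{v\in C(\mathcal U):0\le v\le\bar v,\ |v(u)-v(u')|\le\omega(|u-u'|)\},\qquad \mathcal X=[-\bar R,\bar R]\times\mathcal V.$$
The squared distance between $(R,v)$ and $(R',v')$ is $d_X^2=(R-R')^2+w\|v-v'\|^2_{L^2(\mathcal U)}$, with $w>0$. For $t=1,\dots,n$ we observe objects $X_{1,t},\dots,X_{p,t}\in\mathcal X$ and a real target $Y_t$. As in the original theory, the curves are treated as observed. We omit the asset index $k$ when only one asset is involved.

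An object is a uniformly bounded function on $\{*\}\sqcup\mathcal U$, and $d_X$ is the distance in $L^2(\nu)$ for $\nu=\delta_*+w\mu_{\mathcal U}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of this space. Since $\mathcal X$ is closed and convex, Fréchet means are pointwise means.

Throughout, $\ell=\log n$. The symbol $P\varphi$ denotes the expectation of $\varphi(X,Y)$ with any random ingredient of $\varphi$ held fixed. The average of $\varphi(X_t,Y_t)$ over a time interval $I$ is $P_I\varphi$, and $\mathbb G_I=P_I-P$.

### 2.2. Metric dependence screening

#### 2.2.1. Population coefficient

Let $f(y)=\mathbb E(X\mid Y=y)$ and $F(\mu\mid y)=\mathbb E\{d_X^2(X,\mu)\mid Y=y\}$. The total, residual and explained Fréchet variations are
$$V_F=\mathbb E\|X-\mathbb EX\|^2,\qquad W=\mathbb E\|X-f(Y)\|^2,\qquad B=V_F-W=\mathbb E\|f(Y)-\mathbb EX\|^2.$$
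The coefficient is $\rho=1-W/V_F=B/V_F$, and the active set is $\mathcal A^\star=\{k:\rho^k>0\}$.

#### 2.2.2. Plug-in and corrected estimation by slicing

Let $\Omega_1,\dots,\Omega_M$ partition the support of $Y$. Put $p_m=\Pr(Y\in\Omega_m)$ and $\mathbf 1_m=\mathbf 1\{Y\in\Omega_m\}$. We identify a vector $(g_m)$ with the step function $g=\sum_mg_m\mathbf 1_m$. Let $\bar f_m=\mathbb E(X\mid Y\in\Omega_m)$. Let $n_{I,m}$ and $\widehat f_{I,m}$ be the count and the sample mean of slice $m$ over the times in $I$. Means of empty slices are set to zero.

With $[n]=\{1,\dots,n\}$ and $\widehat V_F$ the sample Fréchet variance, the original MDS estimator is
$$\widehat\rho_n=1-\widehat W/\widehat V_F,\qquad \widehat W=P_{[n]}\|X-\widehat f_{[n]}\|^2.$$
We set a ratio estimate to zero if $\widehat V_F=0$.

The corrected estimator uses a constant $\Lambda$ such that $1/(\Lambda M)\le p_m\le\Lambda/M$. Let
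$$T=\lceil3\Lambda^2\ell\rceil,\qquad N=\lfloor n/(8T)\rfloor,\qquad K=3\Lambda N/M.$$
Choose successive time blocks $I_0,\dots,I_{T+1}$ separated by gaps of length $N$. The first and last have length $\lfloor n/4\rfloor$, and the others have length $N$. Put $g=\widehat f_{I_0}$. Starting from $h^{(0)}=0$, define
$$h^{(i)}_m=h^{(i-1)}_m+\min\{n_{I_i,m}/K,1\}\,\big(\widehat f_{I_i,m}-h_m^{(i-1)}\big),\qquad i=1,\dots,T,\tag{2}$$
and let $h=h^{(T)}$. Each step is a convex combination, so $h_m\in\mathcal X$. The estimator is
$$\widetilde\rho_n=1-\widetilde W/\widehat V_F,\qquad \widetilde W=P_{I_{T+1}}\langle X-g,X-h\rangle.$$

The product of two residuals is the double cross-fitting device of Newey and Robins (2018). Unless a slice overflows, (2) is linear in the new block and does not divide by a random count. It thus performs a geometric series correction, in the spirit of the higher order corrections of Robins et al. (2008).

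#### 2.2.3. Multiresolution scores and screening rule

In this subsection $\mathcal U=[0,1]$ carries Lebesgue measure, $\omega(s)=C_\omega s^\gamma$, and $Y\in[0,1]$ has a density between $1/\Lambda$ and $\Lambda$. Slices are intervals of equal length.

Cohen et al. (1993) construct an orthonormal wavelet basis $\{\psi_{ji}\}$ of $L^2[0,1]$ whose levels can be indexed by $j\ge0$ so that the following hold.

- Level $j$ has at most $C2^j$ functions, with supports of length at most $C2^{-j}$ and of bounded overlap.
- $\|\psi_{ji}\|_\infty\le C2^{j/2}$ and $\|\psi_{ji}'\|_\infty\le C2^{3j/2}$.
- $\int\psi_{ji}=0$ for $j\ge1$.

Put $e_{ji}=(0,\psi_{ji}/\sqrt w)$ and add the vector $(1,0)$ to level zero. This gives an orthonormal basis of $L^2(\nu)$. By the listed properties, there is a known $C_0$ such that
$$x_{ji}=\langle X,e_{ji}\rangle/b_j\in[-1,1],\qquad b_j=C_02^{-j(\gamma+1/2)}.$$

Take successive blocks $I_0,I_1,I_2$ of length $N=\lfloor n/5\rfloor$, separated by gaps of length $N$. For a scalar coordinate $x$, let $x_0=P_{I_0}x$. We define two statistics, in which slice means refer to $x$.

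The first is a split sample quadratic statistic, as in Bickel and Ritov (1988), with capped counts. For $M$ slices and $K=2\Lambda N/M+\ell^4$, put
$$A_m=\frac MN\min\{n_{I_1,m},K\}(\widehat f_{I_1,m}-x_0),\qquad \widehat Q(x;M)=P_{I_2}\{A\,(x-x_0)\}.$$

The second is based on penalized least squares (Barron et al., 1999). Let $M_*$ be the power of two in $[n,2n)$. Let $\mathcal G$ consist of the step functions on $M_*$ slices with values in $n^{-1}\mathbb Z\cap[-1,1]$, and let $|g|$ be the number of constant pieces of $g$. Put
$$\widehat g\in\arg\min_{g\in\mathcal G}\big\{P_{I_1}(x-g)^2+\ell^4|g|/n\big\},\qquad \widehat H(x)=P_{I_2}\{(x-x_0)^2-(x-\widehat g)^2\}.$$
The minimizer can be found by dynamic programming.

Given a target signal level $n^{-\tau}$, set
$$r=n^{-\tau}\ell^{-14},\quad q=2\lceil\log(pn)\rceil,\quad \mathcal J=\{j\ge 0:4^{-j\gamma}\ge r\},\quad M_j=\lceil n^2r^216^{j\gamma}/q\rceil.$$
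The score of an asset is $\widehat S=\max\{\widehat S_1,\widehat S_2\}$, where
$$\widehat S_1=\sum_{j\in\mathcal J}\sum_ib_j^2\,\widehat Q(x_{ji};M_j),\qquad \widehat S_2=\sum_{j\in\mathcal J}\sum_ib_j^2\,\widehat H(x_{ji}).$$
The screened set is $\widehat{\mathcal A}_n=\{k:\widehat S^k>n^{-\tau}/\ell\}$.

## 3. Theoretical properties

We state the assumptions, then the concentration and screening guarantees, and last the lower bounds. The first three assumptions are those of Chen et al. (2026), imposed on every asset with common constants. Dependence across assets is unrestricted.

**Assumption 1.** $V_F\ge v_0>0$.

**Assumption 2.** The process $\{(X_t,Y_t)\}$ is stationary and $\alpha$-mixing, with $\alpha(j)\le e^{-c_0j}$ for $j\ge1$.

**Assumption 3.** For some $\beta\in(0,1]$ and $L>0$, we have $|F(\mu\mid y)-F(\mu\mid y')|\le L|y-y'|^\beta$ for all $\mu\in\mathcal X$ and all $y,y'$ in the support of $Y$.

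The next condition concerns the slices.

**Assumption 4.** Every slice has diameter at most $\Lambda/M$.

We call the partition *balanced* if also $1/(\Lambda M)\le p_m\le\Lambda/M$ for all $m$. Chen et al. (2026) assume both properties for a sequence $M_n\asymp n^a$. For a fixed target law, this supplies balanced partitions of every order of size.

The last condition specifies the standard instance of their model. It is used only for the screening boundary and the lower bounds.

**Assumption 5.** The domain $\mathcal U=[0,1]$ carries Lebesgue measure, and $\omega(s)=C_\omega s^\gamma$ with $C_\omega>0$ and $\gamma\in(0,1]$. The target has a density on $[0,1]$ with values in $[1/\Lambda,\Lambda]$, where $\Lambda>1$.

Positive constants $c,C$ depend only on the space $\mathcal X$ and on the fixed parameters of each statement. All statements hold for sufficiently large $n$, uniformly over the laws concerned.

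Our first result is about the original estimator. It needs neither balance nor Hölder continuity of the curves.

**Theorem 1.** *Under Assumptions 1–4, for $1\le q\le n/\ell^4$,*
$$\Pr\Big(|\widehat\rho_n-\rho|>C\big\{\sqrt{q/n}+M^{-\beta}+M\ell^3/n\big\}\Big)\le2e^{-q}.$$
*In particular, if $M\asymp n^a$ and $0<\tau<\min\{a\beta,1-a,1/2\}$, then $\Pr(|\widehat\rho_n-\rho|>n^{-\tau})\le2\exp(-cn^{1-2\tau})$.*

The correction removes the term $M\ell^3/n$, so that almost $n$ slices can be used.

**Theorem 2.** *Let Assumptions 1–4 hold for a balanced partition with $M\le n/\ell^5$. For $1\le q\le n/\ell^6$,*
$$\Pr\Big(|\widetilde\rho_n-\rho|>C\big\{\sqrt{q/n}+M^{-\beta}\big\}\Big)\le2e^{-q}.$$
*In particular, if $M\asymp n/\ell^5$, $\kappa>0$ and $0<\tau<\min\{\beta,1/2\}$, then*
$$\Pr\Big(\max_{k\le p}|\widetilde\rho^k_n-\rho^k|>\kappa n^{-\tau}\Big)\le2p\exp(-cn^{1-2\tau}).$$

Thresholding $\widetilde\rho_n^k$ therefore gives sure screening for this range of $\tau$ when $\log p=o(n^{1-2\tau})$. The multiresolution score handles much weaker signals. From now on let $p\to\infty$ with $\log p=n^{\xi+o(1)}$ and $\xi\in[0,1)$. Define
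$$\theta_1=\frac{2\beta}{4\beta+1},\qquad \theta_2=\frac{\beta(2\gamma+1)}{2\beta+2\gamma+1},$$
and
$$\begin{aligned}\tau_+&=\min\big\{1-\xi,\ (2-\xi)\theta_1,\ \max\{\beta,\ (2-\xi)\theta_2\}\big\},\\ \tau_-&=\min\big\{1-\xi,\ (2-\xi)\theta_1,\ \max\{\beta\wedge\tfrac12,\ (2-\xi)\theta_2\}\big\}.\end{aligned}$$

**Theorem 3.** *Let Assumptions 1–3 and 5 hold, and let $0<\tau<\tau_-$. With probability at least $1-n^{-2}$,*
$$c\rho^k-Cn^{-\tau}/\ell^2\le\widehat S^k\le C\rho^k+Cn^{-\tau}/\ell^2\qquad\text{for all }k\le p.$$
*If $\min_{k\in\mathcal A^\star}\rho^k\ge\kappa n^{-\tau}$ for a fixed $\kappa>0$, then $\Pr(\widehat{\mathcal A}_n=\mathcal A^\star)\ge1-n^{-2}$. In that case, almost surely, every active asset is ranked strictly above every inactive asset for all large $n$.*

We turn to lower bounds. Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3 and 5 with fixed constants, where $v_0\le\bar R^2$.

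**Theorem 4.** *The following statements hold, even if $\mathcal P$ is restricted to independent observations.*

*(a) Let $\tau>\tau_+$. For every rule that retains at most $\sqrt p$ assets, there are laws in $\mathcal P$ with exactly one active asset, whose coefficient is at least $n^{-\tau}$, under which this asset is retained with probability tending to zero.*

*(b) If $\tau>\min\{\beta,(1-\xi)/2\}$, then all estimators $\check\rho^k$ satisfy*
$$\sup_{\mathcal P}\Pr\Big(\max_{k\le p}|\check\rho^k-\rho^k|>n^{-\tau}\Big)\ge\tfrac12-o(1).$$

*(c) If $0<\tau<1/2$, then every estimator satisfies $\sup_{\mathcal P}\Pr(|\check\rho^1-\rho^1|>n^{-\tau})\ge\frac14\exp(-Cn^{1-2\tau})$.*

Theorems 2 and 4 identify $\min\{\beta,(1-\xi)/2\}$ as the exact exponent for uniform estimation. Theorems 3 and 4 place the screening exponent between $\tau_-$ and $\tau_+$. These coincide if $\beta\le1/2$. They also coincide if $\theta_2\ge\theta_1$, which is equivalent to $\beta\ge1/4+1/(8\gamma)$. One of these two conditions always holds when $\gamma\ge1/2$. In all these cases geometric mixing leaves the exponents as they are for independent data.

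The table compares these exponents with the best one obtainable from (1) and a union bound. Each of the four terms in $\tau_+$ is decisive in one row.

| $(\beta,\gamma,\xi)$ | From (1) | Uniform estimation | Screening |
|---|---|---|---|
| $(1,1,0)$ | $1/10$ | $1/2$ | $4/5$ |
| $(1,1,1/2)$ | $1/14$ | $1/4$ | $1/2$ |
| $(1/4,1/2,0)$ | $1/28$ | $1/4$ | $2/5$ |
| $(1/2,1/10,1/3)$ | $1/50$ | $1/3$ | $1/2$ |

The term with $\theta_2$ has no scalar counterpart. It arises from a signal confined to a short part of the trading day that moves with the target. Such a signal can be masked by low rank noise whose directions also move with the target.

## 4. Conclusion

We have determined the optimal concentration exponents for the point-curve metric dependence coefficient under geometric mixing. We have also determined the sure screening exponent whenever $\gamma\ge1/2$ or $\beta\le1/2$. Slicing the target at a resolution adapted to each component of the curve detects signals well below the estimation error.

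Some questions remain. When $1/2<\beta<1/4+1/(8\gamma)$, the bounds $\tau_-$ and $\tau_+$ may differ, and we do not determine the exponent in that case. Our boundaries are exact as powers of $n$, but the logarithmic factors have not been optimized. The scores were designed for asymptotic analysis, and we have not studied their performance on data or the effect of estimating the volatility curves.

## Appendix A. Auxiliary results

In the proofs $q$ is an even integer, since rounding $q$ up changes only constants. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and we use two standard facts.

- If $\Pr(|Z|>a_0+a_1\sqrt s+a_2s)\le2e^{-s}$ for all $s\ge1$, then $\|Z\|_q\le C(a_0+a_1\sqrt q+a_2q)$.
- For any $Z$, $\Pr(|Z|>e\|Z\|_q)\le e^{-q}$.

**Lemma 1.** *Under Assumption 3,*
$$|\langle f(y)-f(y'),\mu-\mu'\rangle|\le L|y-y'|^\beta\qquad\text{for all }\mu,\mu'\in\mathcal X.\tag{3}$$
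*If Assumption 4 also holds, then $\bar W=P\|X-\bar f\|^2$ satisfies $0\le\bar W-W\le L(\Lambda/M)^\beta$.*

*Proof.* We have $F(\mu\mid y)=\mathbb E(\|X\|^2\mid Y=y)-2\langle f(y),\mu\rangle+\|\mu\|^2$. Subtracting the increments in $y$ at $\mu$ and at $\mu'$ gives (3). The choice $\mu=f(y)$, $\mu'=f(y')$ gives $\|f(y)-f(y')\|^2\le L|y-y'|^\beta$. Since $\bar W-W=P\|f-\bar f\|^2$, Jensen's inequality completes the proof. ∎

In the rest of this appendix, Assumption 2 holds and $I$ is a time interval of length $N$, with $2\le N\le n$. Put $\sigma(\varphi)^2=\min\{\|\varphi\|_\infty^2,\ \ell P\varphi^2\}$.

**Lemma 2.** *For bounded deterministic $\varphi$ and $s\ge1$, with probability at least $1-2e^{-s}$,*
$$|\mathbb G_I\varphi|\le C\big\{\sigma(\varphi)\sqrt{s/N}+\|\varphi\|_\infty\ell^2s/N\big\}.$$

*Proof.* Theorem 2 of Merlevède et al. (2009) applies to centered variables $Z_t$, bounded by $b$, with geometrically decaying $\alpha$-mixing coefficients. It gives
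$$\Pr\Big(\Big|\sum_{t\le N}Z_t\Big|\ge z\Big)\le2\exp\Big(-\frac{cz^2}{v^2N+b^2+zb\log^2N}\Big),$$
where $v^2=\sup_t\{\operatorname{Var}Z_t+2\sum_{t'>t}|\operatorname{Cov}(Z_t,Z_{t'})|\}$. We also use the covariance inequality
$$|\operatorname{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty,\tag{4}$$
where $\alpha$ is the mixing coefficient between $U$ and $U'$. The covariance of $\varphi$ at lag $j$ is at most $\min\{P\varphi^2,4\|\varphi\|^2_\infty e^{-c_0j}\}$ in absolute value. Splitting the sum at $j=\ell/c_0$ gives $v^2\le C\{\sigma(\varphi)^2+\|\varphi\|_\infty^2/n\}$, and the claim follows. ∎

The next lemma allows $\varphi$ to be learned from an earlier block. It uses moments in place of a coupling, so $\alpha$-mixing suffices.

**Lemma 3.** *Let $\varphi=\sum_jw_j\varphi_j$ have at most $n^3$ terms, with deterministic $|\varphi_j|\le1$. Suppose that the coefficients satisfy $|w_j|\le n^3$ and depend only on observations at least $G$ time steps before $I$. If $q\le c_0G/(8\ell)$, then*
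$$\|\mathbb G_I\varphi\|_q\le C\Big\{\|\sigma(\varphi)\|_q\sqrt{q/N}+\big\|\|\varphi\|_\infty\big\|_q\,\ell^2q/N\Big\}+1/n.$$

*Proof.* Form $\varphi^*$ from a copy of $(w_j)$ that is independent of the data. Expand $(\sum_jw_j\mathbb G_I\varphi_j)^q$ and apply (4) to each of its at most $n^{3q}$ terms. This gives
$$\mathbb E(\mathbb G_I\varphi)^q\le\mathbb E(\mathbb G_I\varphi^*)^q+4e^{-c_0G}(2n^6)^q\le\mathbb E(\mathbb G_I\varphi^*)^q+n^{-q}.$$
Now apply Lemma 2 conditionally on the copy. ∎

From here on, $x$ denotes a scalar function of $X$ with $|x|\le1$. When $x$ appears, $f$, $\bar f$ and $\widehat f_I$ are its conditional mean, population slice means and sample slice means.

Let $g$ be a deterministic function of $Y$ with $|g|\le1$. Let $f^*=f$, or let $f^*=\bar f$ if $g$ is constant on slices. The function $\varphi_g=(x-f^*)^2-(x-g)^2$ satisfies $P\varphi_g=-P(g-f^*)^2$ and $|\varphi_g|\le4|g-f^*|$. By Lemma 2 and the arithmetic-geometric mean inequality, with probability at least $1-2e^{-s}$,
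$$|\mathbb G_I\varphi_g|\le\tfrac12P(g-f^*)^2+C\ell^2s/N.\tag{5}$$

**Lemma 4.** *For any partition with $M\le n$,*
$$\big\|P_I(\widehat f_I-\bar f)^2+P(\widehat f_I-\bar f)^2\big\|_q\le C\ell^2(q+M\ell)/N.$$

*Proof.* Apply (5) with $f^*=\bar f$ to the $(2n+1)^M$ step functions with values in $n^{-1}\mathbb Z\cap[-1,1]$, replacing $s$ by $s+M\log(2n+1)$. Rounding changes each term by $O(1/n)$. Hence, with probability at least $1-2e^{-s}$, all step functions with values in $[-1,1]$ satisfy
$$P_I\varphi_g+\tfrac12P(g-\bar f)^2\le C\ell^2(s+M\ell)/N.$$
At $g=\widehat f_I$, orthogonality gives $P_I\varphi_g=P_I(\widehat f_I-\bar f)^2$. ∎

**Lemma 5.** *Suppose that $p_m\le\Lambda/M$ for all $m$ and that $M\le n^3$. There is a constant $C_1$ such that, if $K\ge2\Lambda N/M+C_1\ell^3$, then $\|\sum_m(n_{I,m}-K)_+\|_q\le C\ell^2q$.*

*Proof.* For each $j\ge1$, apply Lemma 2 to the indicator of each union of $j$ slices, with $s+j\log(2M)$ in place of $s$. The failure probabilities sum to at most $2e^{-s}$. Outside these events, each such union contains at most
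$$2\Lambda Nj/M+C\ell^2(s+j\ell)\le jK+C\ell^2s$$
observations. Apply this to the union of the slices with $n_{I,m}>K$. ∎

## Appendix B. Proofs of Theorems 1 and 2

The quantities $\widehat W$, $\widetilde W$, $\bar W$, $\widehat V_F$ and $V_F$ are integrals over $\nu$ of their analogues for the scalar variables $X(u)$. These variables are uniformly bounded and $\nu$ is finite. By Minkowski's inequality, it suffices to prove the moment bounds (6) and (7) below for a scalar $x$ with $|x|\le1$.

**Proof of Theorem 1.** We may assume $M\le n$, because $\rho$ and $\widehat\rho_n$ lie in $[0,1]$. Orthogonality gives
$$\widehat W-\bar W=\mathbb G_{[n]}(x-\bar f)^2-P_{[n]}(\widehat f_{[n]}-\bar f)^2.$$
Lemmas 2 and 4, with $\ell^2q/n\le C\sqrt{q/n}$, yield
$$\|\widehat W-\bar W\|_q\le C\{\sqrt{q/n}+M\ell^3/n\},\qquad \|\widehat V_F-V_F\|_q\le C\sqrt{q/n}.\tag{6}$$
The second bound is the case $M=1$ of the first. With probability at least $1-2e^{-q}$, both errors are at most $e$ times these bounds, and then $\widehat V_F\ge v_0/2$. Since $W\le V_F$, on this event
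$$|\widehat\rho_n-\rho|\le\frac2{v_0}\big\{|\widehat W-\bar W|+(\bar W-W)+|\widehat V_F-V_F|\big\}.$$
Lemma 1 gives the first claim. Taking $q=cn^{1-2\tau}$ with small $c$ gives the second. ∎

**Proof of Theorem 2.** By the last step of the preceding proof and a union bound, it is enough to show
$$\|\widetilde W-\bar W\|_q\le C\sqrt{q/n}.\tag{7}$$
All gaps have length $N\asymp n/\ell$, so Lemma 3 applies to every block after $I_0$. Put $\Delta=g-\bar f$. Since $x-\bar f$ is orthogonal to step functions,
$$\widetilde W-\bar W=\mathbb G_{I_{T+1}}\{(x-g)(x-h)\}+P\{\Delta(h-\bar f)\}.$$
The function $(x-g)(x-h)$ is bounded by 4 and is a combination of $x^2$, $x\mathbf 1_m$ and $\mathbf 1_m$. Lemma 3 bounds the $L^q$ norm of the first term by $C\sqrt{q/n}$.

For the second term, let $\zeta_m=1-Np_m/K$. Balance gives $2/3\le\zeta_m\le\zeta:=1-1/(3\Lambda^2)$, and $\zeta^T\le1/n$. The recursion (2) can be written as
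$$h_m^{(i)}-\bar f_m=\zeta_m(h_m^{(i-1)}-\bar f_m)+\frac NK\,\mathbb G_{I_i}\{(x-h_m^{(i-1)})\mathbf 1_m\}+\mathcal E_{i,m},$$
where $|\mathcal E_{i,m}|\le2(n_{I_i,m}-K)_+/K$. Iterate, multiply by $p_m\Delta_m$, and sum over $m$:
$$P\{\Delta(h-\bar f)\}=-\sum_mp_m\Delta_m\zeta_m^T\bar f_m+\sum_{i=1}^T\mathbb G_{I_i}\varphi_i+\sum_{i,m}p_m\Delta_m\zeta_m^{T-i}\mathcal E_{i,m},\tag{8}$$
where
$$\varphi_i=\sum_m(1-\zeta_m)\zeta_m^{T-i}\Delta_m(x-h_m^{(i-1)})\mathbf 1_m.$$

The first sum in (8) is at most $2/n$ in absolute value.

For the second sum, the coefficients of $\varphi_i$ depend only on earlier blocks, and $|\varphi_i|\le2\zeta^{T-i}|\Delta|$. Lemma 4 gives $\|P\Delta^2\|_q\le C\ell^2(q+M\ell)/n\le C\ell^{-2}$. Thus Lemma 3 gives
$$\|\mathbb G_{I_i}\varphi_i\|_q\le C\zeta^{T-i}\{\sqrt{q/n}+\ell^3q/n\}+1/n.$$

For the third sum, $p_m/K\le1/(3N)$, and Lemma 5 applies because $N/M\ge c\ell^4$. Its $L^q$ norm is therefore at most $C\sum_i\zeta^{T-i}\ell^3q/n$.

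Summing the geometric series and using $\ell^3q/n\le C\sqrt{q/n}$ proves (7). ∎

## Appendix C. Proof of Theorem 3

Since $0<\tau<1-\xi$, we have $q\le n/\ell^6$, $q/n\le r\le1$ and $|\mathcal J|\le C\ell$. Also $\sum_ib_j^2\le C4^{-j\gamma}$. Write $f_{ji}$ for the conditional mean of $x_{ji}$, and $\operatorname{Var}f$ for $\operatorname{Var}\{f(Y)\}$. Parseval's identity gives $B=\sum_{j,i}b_j^2\operatorname{Var}f_{ji}$. Hence
$$S_2:=\sum_{j\in\mathcal J}\sum_ib_j^2\operatorname{Var}f_{ji}\in[B-Cr,\ B].\tag{9}$$
For a scalar coordinate $x$, put $\delta=x_0-Px$. Lemma 2 gives $\|\delta\|_{2q}\le C\sqrt{q/n}$.

### C.1. Smoothness of the coordinates

For any signs $\varepsilon_i$, the function $b_j\sum_i\varepsilon_i\psi_{ji}$ is bounded by $C2^{-j\gamma}$ and has Lipschitz constant at most $C2^{j(1-\gamma)}$. Its $\gamma$-Hölder norm is thus bounded uniformly in $j$. It follows that $(0,\bar v/2)\pm cb_j\sum_i\varepsilon_ie_{ji}\in\mathcal X$ for a small constant $c$. Inserting these two points in (3) and optimizing over the signs gives
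$$b_j^2\sum_i|f_{ji}(y)-f_{ji}(y')|\le C|y-y'|^\beta.\tag{10}$$
A sum of squares is at most the square of the sum of absolute values, and each difference is at most 2. Therefore
$$b_j^2\sum_i|f_{ji}(y)-f_{ji}(y')|^2\le C\min\big\{|y-y'|^\beta,\ 2^{j(2\gamma+1)}|y-y'|^{2\beta}\big\}.\tag{11}$$

### C.2. The quadratic statistic

For $M$ slices, put $Q(x;M)=M\sum_mp_m^2(\bar f_m-Px)^2$. Assumption 5 gives $\Lambda^{-1}\operatorname{Var}\bar f\le Q\le\Lambda\operatorname{Var}\bar f$.

**Lemma 6.** *If $M\le2n^2/q$, then $\|\widehat Q-Q\|_q\le C\ell^6\{\sqrt{Qq/n}+\sqrt{Mq}/n+q/n\}$.*

*Proof.* Let $A_m^\circ=Mp_m(\bar f_m-x_0)$ and $Q'=M^{-1}\sum_m(A^\circ_m)^2$. The triangle inequality gives $|\sqrt{Q'}-\sqrt Q|\le\sqrt\Lambda|\delta|$, so
$$\|Q'-Q\|_q\le C\{\sqrt{Qq/n}+q/n\}.$$

We have $P\{A(x-x_0)\}=M^{-1}\sum_mA^\circ_mA_m$. Without the cap $K$, this would equal $P_{I_1}\{A^\circ(x-x_0)\}$. Moreover $P\{A^\circ(x-x_0)\}=Q'$ and $|A^\circ|\le2\Lambda$. Hence
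$$\widehat Q-Q'=\mathbb G_{I_2}\{A(x-x_0)\}+\mathbb G_{I_1}\{A^\circ(x-x_0)\}+\mathcal E,\qquad |\mathcal E|\le\frac{4\Lambda}N\sum_m(n_{I_1,m}-K)_+.$$
Lemma 5 gives $\|\mathcal E\|_q\le C\ell^2q/n$. Since $P(A^\circ)^2\le\Lambda Q'$, Lemma 3 bounds the $L^q$ norm of the second term by $C\ell^2\{\sqrt{Qq/n}+q/n\}$.

For the first term, $\|A\|_\infty\le2MK/N\le C\ell^4(1+M/n)$. We claim that
$$\|PA^2\|_q\le C\ell^{11}\{Q+(M+q)/n\}.$$
If $M>n$, this follows from $PA^2\le\|A\|_\infty P|A|$ and $P|A|\le2\Lambda$. If $M\le n$, then $|A|\le C\ell^4|\widehat f_{I_1}-x_0|$, so
$$PA^2\le C\ell^8\{P(\widehat f_{I_1}-\bar f)^2+\operatorname{Var}\bar f+\delta^2\},$$
and Lemma 4 proves the claim. Lemma 3, together with $Mq/n^2\le2\sqrt{Mq}/n$, now gives the required bound for the first term. ∎

Let $S_1=\sum_{j\in\mathcal J}\sum_ib_j^2Q(x_{ji};M_j)$, so that $S_1\le\Lambda B$. For $j\in\mathcal J$ we have $1\le n^2r^216^{j\gamma}/q\le n^2/q$. Lemma 6 therefore applies, and $\sum_ib_j^2\sqrt{M_jq}/n\le Cr$. The Minkowski and Cauchy–Schwarz inequalities give
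$$\|\widehat S_1-S_1\|_q\le C\ell^6\{\sqrt{S_1q/n}+\ell r\}.$$
Thus, with probability at least $1-e^{-q}$,
$$|\widehat S_1-S_1|\le S_1/2+C\ell^{12}r.\tag{12}$$

We next show that
$$r\ge(q/n^2)^{\min\{\theta_1,\theta_2\}}\quad\Longrightarrow\quad \Lambda S_1\ge B-C\ell r.\tag{13}$$
Put $\lambda=2^j$, $M(\lambda)=n^2r^2\lambda^{4\gamma}/q$ and $\lambda_*=r^{-1/(2\gamma+1)}$. By (11), the variance lost by slicing at level $j$ satisfies
$$\sum_ib_j^2(\operatorname{Var}f_{ji}-\operatorname{Var}\bar f_{ji})\le C\min\{M(\lambda)^{-\beta},\ \lambda^{2\gamma+1}M(\lambda)^{-2\beta}\}.$$
We have $1/\theta_1=2+1/(2\beta)$ and $1/\theta_2=1/\beta+2/(2\gamma+1)$. The hypothesis in (13) thus says that $M(1)^{-2\beta}\le r$ and $M(\lambda_*)^{-\beta}\le r$.

For $\lambda\ge\lambda_*$, the first entry of the minimum is at most $r$. The second entry is a constant times a power of $\lambda$, and it is at most $r$ at both $\lambda=1$ and $\lambda=\lambda_*$. It is therefore at most $r$ in between. Summing over $\mathcal J$ and using (9) proves (13).

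### C.3. The penalized statistic

Put $\Gamma=\min_{g\in\mathcal G}\{P(g-f)^2+\ell^4|g|/n\}$. At most $(3n)^{2i}$ members of $\mathcal G$ have $i$ pieces. Apply (5) with $f^*=f$ and with $s+3|g|\log(3n)$ in place of $s$. With probability at least $1-2e^{-s}$, all $g\in\mathcal G$ satisfy
$$|\mathbb G_{I_1}\varphi_g|\le\tfrac12P(g-f)^2+\ell^4|g|/n+C\ell^2s/n.$$
The definition of $\widehat g$ then gives $P(\widehat g-f)^2\le C(\Gamma+\ell^2s/n)$.

The function $\varphi=(x-x_0)^2-(x-\widehat g)^2$ satisfies
$$P\varphi=\operatorname{Var}f+\delta^2-P(\widehat g-f)^2,\qquad P\varphi^2\le48\{\operatorname{Var}f+\delta^2+P(\widehat g-f)^2\}.$$
Lemma 3 yields
$$\|\widehat H-\operatorname{Var}f\|_q\le C\{\Gamma+\ell^2q/n+\sqrt{\ell q\operatorname{Var}f/n}\}.$$
Let $\bar\Gamma=\sum_{j\in\mathcal J}\sum_ib_j^2\Gamma_{ji}$. Summing as before shows that, with probability at least $1-e^{-q}$,
$$|\widehat S_2-S_2|\le S_2/2+C(\bar\Gamma+\ell^2r).\tag{14}$$

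We bound $\bar\Gamma$ in two ways:
$$\bar\Gamma\le C(B+\ell^4/n),\qquad \bar\Gamma\le C\ell^6n^{-(\beta\wedge1/2)}.\tag{15}$$
The first bound follows by taking $g$ constant.

For the second, expand $f$ in the Haar system. For a dyadic interval $\mathcal I$, let $c_{\mathcal I}$ be half the difference between the Lebesgue averages of $f$ on its two halves. The corresponding Haar term has squared norm $|\mathcal I|c_{\mathcal I}^2$. Keep the constant term and the terms with $|\mathcal I|>1/M_*$ and $|\mathcal I|c_{\mathcal I}^2>1/n$. Then truncate the sum to $[-1,1]$ and round its values.

Each retained term adds at most three pieces. With $f_*$ the Lebesgue average of $f$ on the $M_*$ slices, we obtain
$$\Gamma\le C\ell^4\Big\{\frac1n+\sum_{|\mathcal I|>1/M_*}\min\Big(|\mathcal I|c_{\mathcal I}^2,\frac1n\Big)\Big\}+C\int_0^1(f-f_*)^2.$$
The minimum is at most $|c_{\mathcal I}|\sqrt{|\mathcal I|/n}$. Averaging (10) over pairs of points in the two halves of $\mathcal I$ gives $b_j^2\sum_i|c_{\mathcal I,ji}|\le C|\mathcal I|^\beta$. Using (11) for the integral, we get
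$$b_j^2\sum_i\Gamma_{ji}\le C\ell^4\Big\{\frac1n+\frac1{\sqrt n}\sum_{|\mathcal I|>1/M_*}|\mathcal I|^{\beta+1/2}\Big\}+Cn^{-\beta}\le C\ell^5n^{-(\beta\wedge1/2)}.$$
Summing over $\mathcal J$ proves (15).

### C.4. Completion of the proof

Bounds (12) and (14) hold for all assets with probability at least $1-2pe^{-q}\ge1-n^{-2}$. With the first part of (15), they give $\widehat S\le C(B+\ell^{12}r)$.

Since $\tau<\tau_-$, either $\tau<(2-\xi)\min\{\theta_1,\theta_2\}$ or $\tau<\beta\wedge1/2$. In the first case, (12) and (13) give $\widehat S_1\ge cB-C\ell^{12}r$. In the second, (9), (14) and (15) give the same bound for $\widehat S_2$.

Finally, $B\asymp\rho$ by Assumption 1 and boundedness, and $\ell^{12}r=n^{-\tau}/\ell^2$. This proves the two-sided bound. On the same event, inactive scores are below $n^{-\tau}/\ell$ and active scores are above it. The almost sure statement follows from the Borel–Cantelli lemma. ∎

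## Appendix D. Proof of Theorem 4

In every construction, hidden parameters are drawn once and the $n$ observations are then i.i.d. Assumption 2 therefore holds for each value of the parameters. The return is always $\pm\bar R$ with mean zero, so $\bar R^2\le V_F\le C$. Slices are intervals of length $1/M$, and $n_m$ is the count of slice $m$.

### D.1. Reduction to one asset

Let $Y$ be uniform, and let the assets be conditionally independent given the targets, with independent hidden parameters. Let $\mathbb Q_0$ be the mixture law in which every asset follows a baseline prior. Let $\mathbb Q_k$ be the law in which asset $k$ follows an alternative prior instead. The Kullback–Leibler divergence $\mathcal K$ of $\mathbb Q_k$ from $\mathbb Q_0$ is that of the one asset problem.

For any random set $\mathcal A$ with $|\mathcal A|\le\sqrt p$, we have $p^{-1}\sum_k\mathbb Q_0(k\in\mathcal A)\le p^{-1/2}$. The data processing argument behind Fano's inequality (Tsybakov, 2009, Chapter 2) gives
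$$\frac1p\sum_{k=1}^p\mathbb Q_k(k\in\mathcal A)\le\frac{\mathcal K+\log2}{\log\sqrt p}.\tag{16}$$
To prove (a), it suffices to find a baseline with $\rho=0$, an alternative with $\rho\ge n^{-\tau}$, and $\mathcal K=o(\log p)$. We do this for each of the three terms in the minimum defining $\tau_+$.

### D.2. Signals in the return

Let $X=(\bar R\eta,\bar v/2)$, where $\eta\in\{\pm1\}$ and
$$\mathbb E(\eta\mid Y=y)=b\,\varepsilon_m\sin(2\pi My)\quad\text{for }y\in\Omega_m,$$
with signs $\varepsilon_m$ and $0\le b\le1/2$. Then $\rho=b^2/2$. Assumption 3 holds if $bM^\beta\le c$.

First take $M=1$ and $\varepsilon_1=1$. The divergence between amplitudes $b$ and $b'$ is at most $Cn(b-b')^2$. The choice $b^2=2n^{-\tau}$, $b'=0$ proves (a) for $\tau>1-\xi$.

Next take a small constant $b'>0$ and $b=b'+3n^{-\tau}/b'$. The coefficients differ by at least $3n^{-\tau}$, and $\mathcal K\le Cn^{1-2\tau}$. For any test, the sum of the two error probabilities is at least $e^{-\mathcal K}/2$ by the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2). This proves (c).

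In the same construction, estimates with maximal error at most $n^{-\tau}$ identify the perturbed asset as the one with the largest estimate. Hence (16) proves (b) for $\tau>(1-\xi)/2$.

Now take $b^2=2n^{-\tau}$, $M=\lfloor(c/b)^{1/\beta}\rfloor$ and independent fair signs $\varepsilon_m$, against the baseline $b=0$. This is the classical construction of Ingster. With an independent copy $(\varepsilon_m')$,
$$\mathcal K\le\log(1+\chi^2)=\log\mathbb E\Big(1+\frac{b^2}{2M}\sum_m\varepsilon_m\varepsilon_m'\Big)^n\le\frac{n^2b^4}{8M}\le Cn^{2-\tau/\theta_1}.$$
This proves (a) for $\tau>(2-\xi)\theta_1$.

### D.3. A masked signal in the curve

Let $\tau>\max\{\beta,(2-\xi)\theta_2\}$. We hide the coincidences produced by a signal among more frequent coincidences produced by noise. Heavy elements play a similar role in lower bounds for closeness testing (Batu et al., 2013).

*The curves.* Let $J=2^j$, and index $J$ equal subintervals of $\mathcal U$ by $i\in\mathbb F_2^j$. Let $\phi_i(u)=\sin(2\pi Ju)$ on the $i$th subinterval and $\phi_i=0$ elsewhere. For $z\in\mathbb F_2^j$, put $H_z=\sum_i(-1)^{z\cdot i}\phi_i$. Then $\int H_z^2=1/2$ and
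$$\frac1J\sum_z(-1)^{z\cdot i}H_z=\phi_i,\qquad \Big|\int\phi_iv\Big|\le C_\omega J^{-1-\gamma}\quad\text{for }v\in\mathcal V.\tag{17}$$
The inequality holds because $\int\phi_i=0$. The curve of the asset will be
$$v=\bar v/2+bJ^{-\gamma}\eta H_z,\qquad\eta\in\{\pm1\}.\tag{18}$$
Since $|H_z|\le1$ and $H_z$ is $2\pi J$-Lipschitz, this curve belongs to $\mathcal V$ for a small constant $b$. The return is an independent fair choice of $\pm\bar R$.

*The priors.* Put $M=\lfloor J^{(2\gamma+1)/\beta}\rfloor$ and $\pi_0(y)=\frac12|\sin(\pi My)|$. Fix an integer $D\ge2$ with $D(\tau/\beta-1)>1$. For each slice, draw independently and uniformly three hidden parameters: an affine subspace $E_m\subset\mathbb F_2^j$ of dimension $D$, an index $i_m\in\mathbb F_2^j$, and a sign $\varepsilon_m$. Given $Y=y\in\Omega_m$, generate $(z,\eta)$ as follows.

- With probability $1-\pi_0(y)$ the observation is a *mask*. Its label $z$ is uniform on $E_m$, and $\eta$ is an independent fair sign.
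- With probability $\pi_0(y)$ it is a *carrier*. Its label $z$ is uniform on $\mathbb F_2^j$. Under the baseline, $\eta$ is an independent fair sign. Under the alternative, $\eta=\varepsilon_m(-1)^{z\cdot i_m}$.

Under the baseline, $F(\mu\mid y)$ does not depend on $y$, and $\rho=0$. Under the alternative, (17) shows that the conditional mean curve is $\bar v/2+bJ^{-\gamma}\pi_0(y)\varepsilon_m\phi_{i_m}$.

The function $\pi_0$ vanishes at the ends of each slice, and $\int H_z^2$ is constant. The inequality in (17) therefore gives
$$|F(\mu\mid y)-F(\mu\mid y')|\le CbJ^{-2\gamma-1}\min\{1,M|y-y'|\}\le Cb|y-y'|^\beta.$$
So Assumption 3 holds for small $b$. The variation of $\pi_0$ within slices gives $\rho\ge c_1J^{-2\gamma-1}$ for every value of the hidden parameters. Choose the largest $J=2^j$ with $c_1J^{-2\gamma-1}\ge n^{-\tau}$. Then $J\asymp n^{\tau/(2\gamma+1)}$ and $M\asymp n^{\tau/\beta}$, and $j\ge D$ for large $n$.

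*The divergence in one slice.* Condition on all targets. The slices are then independent under both mixtures. Consider a slice with $s$ observations, with labels $\mathbf z=(z_1,\dots,z_s)$ and signs $\boldsymbol\eta$. The joint law of $\mathbf z$ and the set of carriers is the same under both priors. Under the baseline, $\boldsymbol\eta$ is uniform given these variables.

Let $\mathcal B$ be the event that the labels of the carriers are affinely dependent. This means that some nonempty subfamily of even size sums to zero. Hence $\Pr(\mathcal B)\le2^s/J$, and $\mathcal B$ is impossible if $s\le1$.

The pair $(\varepsilon_m,i_m)$ defines a uniformly random affine function on $\mathbb F_2^j$, independent of the labels and of the set of carriers. Its values at affinely independent points are independent and uniform. Outside $\mathcal B$, the vector $\boldsymbol\eta$ is thus also uniform under the alternative. The likelihood ratio $\mathcal L$ of $(\mathbf z,\boldsymbol\eta)$ therefore satisfies
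$$|\mathcal L-1|\le2^s\Pr(\mathcal B\mid\mathbf z),\qquad \mathcal L\le2^s.$$

The joint law of the labels and the set of carriers is invariant under the affine group of $\mathbb F_2^j$, and so is $\mathcal B$. Thus $\Pr(\mathcal B\mid\mathbf z)$ is constant on each orbit $O$, and there it is at most $\Pr(\mathcal B)/\Pr(\mathbf z\in O)$.

Suppose that $s\le D$. Any $s$ points lie in an affine subspace of dimension $D$, and the group is transitive on these subspaces. Every orbit therefore meets $E_m^s$, whatever $E_m$ is. All $s$ observations are masks with probability at least $2^{-s}$, so $\Pr(\mathbf z\in O)\ge2^{-s(D+1)}$. It follows that $|\mathcal L-1|\le C_D/J$.

The divergence contributed by a slice is thus zero if $s\le1$. It is at most $C_D^2/J^2$ if $2\le s\le D$, by the $\chi^2$ bound. It is at most $s\log2$ if $s>D$.

*Summation.* Averaging over the targets gives
$$\mathcal K\le\frac{C_D^2}{J^2}\,\mathbb E\#\{m:n_m\ge2\}+\mathbb E\sum_mn_m\mathbf 1\{n_m>D\}\le\frac{C_D^2n^2}{MJ^2}+n\Big(\frac nM\Big)^D.$$
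The first term is $O(n^{2-\tau/\theta_2})=o(\log p)$. The second tends to zero by the choice of $D$. This completes the proof of (a).

### D.4. An unknown target density

It remains to prove (b) for $\tau>\beta$. We use moment matching priors (Lepski et al., 1999) on the target density. Aronow and Lopatto (2026) exploit a rough design in a related way for variance estimation.

Fix $\epsilon>0$ with $\beta(1+\epsilon)<\tau$. Put $M=\lceil n^{1+\epsilon}\rceil$, and fix an integer $D>1/\epsilon$. Let $u_0=\min\{1/2,1-1/\Lambda\}$. For parameters $|U_m|\le u_0$, give $(Y,\eta)$ the density
$$\tfrac12\{1+(U_m+\eta/4)\sin(2\pi My)\}\quad\text{on }\Omega_m\times\{\pm1\}.$$
Each slice has probability $1/M$, the density of $Y$ lies in $[1/\Lambda,\Lambda]$, and $\mathbb E\eta=0$. The function $\mathbb E(\eta\mid Y=y)$ is bounded and $CM$-Lipschitz.

Let the first asset have an independent fair return and the curve (18) with $z=0$, where $J$ is the least power of two with $J^{2\gamma}\ge M^\beta$. Each other asset has an independent fair return and a constant curve. By (17), $|\int H_0v|\le C_\omega J^{-\gamma}$ for $v\in\mathcal V$. So Assumption 3 holds for small $b$, as in D.3.

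The variance $V_F$ of the first asset does not depend on $(U_m)$, and
$$\rho^1=\frac{wb^2J^{-2\gamma}}{2V_F}\cdot\frac1M\sum_m\Phi(U_m),\qquad \Phi(u)=\frac1{16}\int_0^1\frac{\sin^2(2\pi y)}{1+u\sin(2\pi y)}\,dy.$$
All even Taylor coefficients of $\Phi$ are positive, so $\Phi$ is not a polynomial on $[-u_0,u_0]$. Some divided difference of $\Phi$ of order $D+1$ is therefore nonzero. The normalized positive and negative parts of this divided difference are two probability measures on $[-u_0,u_0]$. They have equal moments up to order $D$ and different integrals of $\Phi$.

Draw the $U_m$ i.i.d. from one measure or from the other. The likelihood is a product over slices of polynomials in $U_m$ of degree at most $n_m$. The two mixtures thus agree on the event $\max_mn_m\le D$, whose complement has probability at most $n(n/M)^D\to0$.

By Chebyshev's inequality, $\rho^1$ concentrates under the two priors, within $o(M^{-\beta})$, at two values that differ by at least $cM^{-\beta}$. Since $n^{-\tau}=o(M^{-\beta})$, every estimator errs by more than $n^{-\tau}$ with probability at least $1/2-o(1)$ under one of the mixtures. This proves (b). ∎
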